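# Optimal Growth of Moments in Stochastic Approximation with Simultaneous Perturbations of Several Sizes and Resetting

Claude

*Autonomous unpublished manuscript*

***Abstract*— A function of $p$ variables, of known Hölder smoothness $s\ge3$, is minimized from measurements with state-independent noise. The gradient flow from the initial point is assumed to converge to a minimizer with positive definite Hessian. For odd integers $s$ and a large enough gain, Gerencsér showed that simultaneous perturbation stochastic approximation (SPSA) with resetting has $L_q$-error $O(n^{-\gamma})$, $\gamma=(s-1)/(2s)$, for each fixed $q$. We determine how such a bound can depend on $q$. Let $\phi>0$ be nondecreasing and constant on $[0,1]$, with $\int^\infty dx/\phi(x)<\infty$. A modified SPSA method, with no condition on the gain, has $L_q$-error at most $C(p^2\phi(q/p)/n)^\gamma$ for all $n$ and $q$ at once. This holds for bounded noise, for i.i.d. noise of any law, and asymptotically in $n$ for L-mixing noise. Under Gaussian noise the integral condition is necessary for every sequential method on a Hölder class. For $s=3$, Gaussian noise and one coordinate of the minimizer, we also find the best asymptotic constant in the norm $\sup_q q^{-1/3}\|\cdot\|_q$, in terms of bounds on the curvature and on the cubic Taylor remainder.**

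***Index Terms*—Heavy-tailed noise, minimax lower bounds, moment inequalities, recursive estimation, simultaneous perturbation.**

## I. Introduction

This paper determines which bounds can hold simultaneously for all moments of the error when a smooth function is minimized from noisy measurements. Its starting point is the theorem of Gerencsér [13, Th. 2.1] on Spall's SPSA method [21] with resetting. For a three times continuously differentiable cost function and L-mixing noise, that theorem gives
$$E^{1/q}|\hat\theta_n-\theta^*|^q\le C_q\,n^{-1/3},\qquad 1\le q<\infty,$$
provided the gain exceeds a threshold set by the unknown Hessian. The dependence of $C_q$ on $q$ and on the dimension $p$ is left open. With $s=2m+1$ derivatives the exponent becomes $\gamma=(s-1)/(2s)$ [13, Th. 4.1].

The exponent goes back to Fabian [11], and Polyak and Tsybakov [18] showed that it cannot be improved. For strongly convex functions and noise of finite variance, Akhavan *et al.* [1] obtained the root mean-square rate $(p^2/n)^\gamma$. Zhang *et al.* [23] and Loginov *et al.* [16] proved that this dependence on $p$ is optimal. These results concern the second moment. For high moments the classical recursions meet an obstacle. Their normalized error has a nondegenerate Gaussian limit under i.i.d. Gaussian noise [7], [21], so Fatou's lemma forces $C_q$ to grow at least like $q^{1/2}$.

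We show that the true threshold is lower. For $s=3$, a constant $C_q$ of order $\phi(q)^{1/3}$ can be guaranteed if and only if $\int^\infty dq/\phi(q)<\infty$. For example, $(q\log^2q)^{1/3}$ is attainable. Under Gaussian noise $(q\log q)^{1/3}$ is not, even with a factor that depends on the cost function. The method that attains these bounds is a modification of the one in [13]. It has the optimal dependence on $p$, and it needs neither a gain condition nor moments of the noise.

Section II states the upper bounds and Section III proves them. Section IV shows that, for Gaussian noise and a Hölder class, every sequential method is matched in all moments by one of our methods, up to a factor depending only on $s$. Section V gives an exact constant for one coordinate of the minimizer when $s=3$.

Several ingredients are borrowed.

- Random perturbations were seen to neutralize arbitrary bounded noise in [5], [13], [14].
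- Saturation of the measurements is classical [19]. See [10] for clipping in gradient-free methods, and [9] for regression in which only a fraction of the errors is moderate.
- Averaging is taken from [17]. Its use with a constant step to adapt to unknown curvature follows [2].
- Estimates are merged through confidence sets, in the spirit of [15] and [6].
- The lower bounds use the radial test functions of [23]. The idea that a fixed budget cannot serve many alternatives at once appears, for bandits, in [4].

To our knowledge, the integral criterion for this problem and the constant of Section V have not been published before.

## II. The Problem Formulation

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear form, and $\|X\|_q=E^{1/q}|X|^q$. Let $D_0\subset\mathbb R^p$ be compact and convex, with diameter at most $d_0$, where $d_0\ge2$. Let $D_1$ be its closed neighborhood of radius $\bar c\in(0,1]$. The $i$th measurement, taken at $\theta\in D_1$, returns $M(\theta)=L(\theta)+\epsilon_i$. The gradient of $L$ is denoted by $G$. Fix a real $s\ge3$ and put
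$$\ell=\lceil s\rceil-1,\qquad m=\lceil \ell/2\rceil,\qquad \gamma=\frac{s-1}{2s}.$$

*Condition 2.1:* The function $L$ is $\ell$ times continuously differentiable near $D_1$. On $D_1$ its derivatives of orders $1,\dots,\ell$ have norm at most $K$, and
$$\|L^{(\ell)}(\theta)-L^{(\ell)}(\theta')\|\le K|\theta-\theta'|^{s-\ell}.$$

*Condition 2.2:* The solution of $\dot z_t=-G(z_t)$, started at the initial estimate $z_0=\theta^\circ$, stays in $\operatorname{int}D_0$ and converges to a point $\theta^*\in\operatorname{int}D_0$. The eigenvalues of $A=L''(\theta^*)$ are at least $\alpha>0$.

Under these conditions $G(\theta^*)=0$. We can fix $0<\rho\le\min(1,\alpha/K)$ and $T_0>0$ such that the closed balls of radius $\rho$ around the points $z_t$ lie in $D_0$, and $|z_t-\theta^*|\le\rho/4$ for $t\ge T_0$. Convexity of $L$ is not assumed.

*The Design Sequences:* A function $\phi:[0,\infty)\to(0,\infty]$ is called *admissible* if it is nondecreasing, is constant and finite on $[0,1]$, and satisfies
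$$I(\phi)=\int_0^\infty\frac{dx}{\phi(x)}<\infty .$$
Given such a function, set
$$\phi_0=\phi(1),\qquad \phi_{j+1}=\min\big(4\phi_j,\phi(2^{j+1})\big),\qquad S_j=\sum_{i\ge j}2^i/\phi_i .$$
Then $\phi_j\le\phi_{j+1}\le4\phi_j$ and $2^j/\phi_j\le\sum_{i\le j}2^{i-j}\,2^i/\phi(2^i)$. Hence $S_0\le2\sum_i2^i/\phi(2^i)\le4I(\phi)$. Define
$$v_j=\frac{\sqrt{S_j}-\sqrt{S_{j+1}}}{\sqrt{S_0}},\qquad
\lambda_j^5=\frac{v_j\phi_j}{2^j}=\frac1{\sqrt{S_0}\,(\sqrt{S_j}+\sqrt{S_{j+1}})}. \tag{1}$$
The $v_j$ form a probability distribution on $\{0,1,\dots\}$. The $\lambda_j$ increase to infinity, and $\lambda_0^5\ge1/(8I(\phi))$.

Let $\mu_1,\dots,\mu_m$ be the central difference coefficients for which
$$\sum_{i=1}^m\mu_i\big(f(i/m)-f(-i/m)\big)=f'(0) \tag{2}$$
for all polynomials $f$ of degree at most $2m$. They solve a Vandermonde system. For $s=3$ we have $m=1$ and $\mu_1=1/2$.

Step $k$ of the method takes $2m$ measurements. Their errors enter only through the compound noise
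$$\xi_k=\sum_{i=1}^m\mu_i\big(\epsilon_{2m(k-1)+2i-1}-\epsilon_{2m(k-1)+2i}\big).$$
The step also uses a random level $J_k$ with law $(v_j)$ and a vector $\Delta_k$ of $p$ independent symmetric signs. Put $u_k=\Delta_k/\sqrt p$.

*Condition 2.3:* There is a filtration $(\mathcal F_k)$ such that $\xi_k$ and the pairs $(J_i,\Delta_i)$, $i<k$, are $\mathcal F_k$-measurable, and such that $J_k$, $\Delta_k$ and $\mathcal F_k$ are independent.

This holds whenever the noise is independent of the randomization. It also lets the noise depend on all earlier steps.

*The Method:* Choose $\sigma\ge1$ and $0<\eta\le1$, and put
$$\nu=\sigma/\eta,\qquad \psi(y)=\sigma\tanh(y/\sigma).$$
These parameters express the guess that a fraction $\eta$ of the $\xi_k$ is of size at most $\sigma$. The choice $\sigma=\eta=1$ is always allowed.

For $N=1,2,4,\dots$, *stage $N$* consists of the steps $N\le k<2N$. In this stage, level $j$ has target accuracy $r_j$, perturbation size $c_j$ and gain $a_j$, given by
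$$h_j=\Big(\frac{\nu^2p^2\phi_j}{N}\Big)^{1/(2s)},\quad r_j=h_j^{s-1},\quad c_j=\frac{h_j}{\lambda_j},\quad a_j=\frac{\lambda_j}{\eta Nv_jr_j}. \tag{3}$$
The level is *active* if $h_j\le1$ and $c_j\le\bar c$. This implies $2^j\le S_0N$, so there are $O(\log N)$ active levels.

Each active level $j$ has its own sequence $(\theta_k)$, starting at $\theta_N=\theta^\circ$. If $J_k=j$, we compute
$$Y_k=\sum_{i=1}^m\mu_i\big(M(\theta_k+c_jiu_k/m)-M(\theta_k-c_jiu_k/m)\big),$$
$$H_k=\frac p{c_j}\psi(Y_k)u_k,\qquad \hat w_k=\psi'(Y_k).$$
If $J_k\ne j$, level $j$ sets $H_k=0$ and $\hat w_k=0$. When $J_k$ is inactive, the measurements are taken at $\theta^\circ$ and discarded.

*Resetting and Merging:* Let $\theta_{k+1}^+=\theta_k-a_jH_k$. As in [13], set $\theta_{k+1}=\theta_{k+1}^+$ if this point lies in $D_0$, and $\theta_{k+1}=\theta^\circ$ otherwise. At the end of the stage, level $j$ reports
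$$\bar\theta^{(j)}=\sum_k\hat w_k\theta_k\Big/\sum_k\hat w_k ,$$
or $\theta^\circ$ if it was never selected.

Starting from $\theta^\circ$, we project successively onto the closed balls with centers $\bar\theta^{(j)}$ and radii $r_j$, taking the active levels in increasing order. The result is the output of the stage, and it lies in $D_0$ by convexity. The estimate $\hat\theta_n$ after $n$ steps is the output of the last completed stage $N$. Thus $N>n/4$.

Fix $\Lambda\ge2$, which the method does not know, and define the event
$$\Omega_N=\big\{\,|\xi_k|\le\Lambda\sigma\ \text{ for at least }\eta N/\Lambda\text{ of the indices }N\le k<2N\,\big\}.$$
A *system constant* is a positive number depending only on $s,K,\alpha,\rho,T_0,d_0,\bar c$ and $\Lambda$. In particular it does not depend on $p,n,q,\sigma,\eta$ or $\phi$.

*Theorem 2.1:* Assume Conditions 2.1–2.3 and let $\phi$ be admissible. Then for all $n\ge1$ and $q\ge1$
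$$\|\hat\theta_n-\theta^*\|_q\le C\Big(\frac{\nu^2p^2\phi(q/p)}{n}\Big)^{\gamma}+d_0\,P(\Omega_N^c)^{1/q}, \tag{4}$$
where $C$ depends only on $\phi$ and on system constants. There is a system constant $I_*$ such that $C$ is itself a system constant whenever $I(\phi)\le I_*$.

*Theorem 2.2:* Let the hypotheses of Theorem 2.1 hold.

a) Suppose that $|\xi_k|\le\Lambda\sigma$ for all $k$, or that the $\xi_k$ are independent with $P(|\xi_k|\le\Lambda\sigma)\ge2\eta/\Lambda$. Then Theorem 2.1 holds without the last term of (4). For large $\Lambda$ this covers every bounded noise and every i.i.d. noise.

b) Suppose that $(\epsilon_i)$ is L-mixing. Then there is a constant $C$ such that for every $q\ge1$
$$\limsup_{n\to\infty}\,n^\gamma\|\hat\theta_n-\theta^*\|_q\le C\big(\nu^2p^2\phi(q/p)\big)^\gamma .$$

*Remark:* Conditions 2.1–2.4 of [13] imply the hypotheses of part b) with $s=3$. In particular, the stability inequality [13, (12)], taken at $\theta^*$, makes $A$ positive definite. So the rate $n^{-1/3}$ is obtained with two measurements per step and without the gain condition $a\alpha>1/3$ of [13]. The setting of [13, Th. 4.1] is the case $s=2m+1$.

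*Remark:* Take $s=3$, fixed $p$ and $\nu$, and $\phi(x)=x\log^2(ex)$ for $x\ge1$. Part a) and Markov's inequality give, for all $n$ and $t>0$,
$$P(|\hat\theta_n-\theta^*|>t)\le C\exp\Big(-\frac{nt^3}{C\log^2(e+nt^3)}\Big).$$
Thus the normalized error has tails lighter than those of any Gaussian law, even for Cauchy noise.

## III. The Analysis

In this section $C$ denotes system constants. In Steps 1–4 we fix a stage $N$ and a level $j$ with $h_j\le1$ and $\lambda_j\ge1/\bar c$. Such a level is active. We drop the index $j$ and write
$$\bar q=2^jp,\qquad x_k=\theta_k-\theta^*,\qquad \chi_k=1_{\{J_k=j\}},\qquad w_k=\chi_k\psi'(\xi_k)\in[0,1].$$
Let $\mathcal G_k$ be generated by $\mathcal F_k$ and $J_k$. Sums without limits run over the stage.

By (1) and (3), $Nv=\nu^2p\lambda^5\bar q\,h^{-2s}$. Consequently
$$\eta Nv\ge\lambda^5\bar q,\quad a\le\lambda^{-4},\quad c\le\frac1\lambda,\quad c^{s-1}\le\frac r\lambda,\quad \frac{a^2Nv\sigma^2p}{c^2}=\frac1{\lambda\bar q}. \tag{5}$$
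The gradient and the Hessian are $K$-Lipschitz, so
$$|G(\theta_k)|\le K|x_k|,\qquad |G(\theta_k)-Ax_k|\le K|x_k|^2/2. \tag{6}$$

*Step 1—The Mean Direction:* Up to a small error, the noise only changes the speed of descent, by the factor $w_k$.

*Lemma 3.1:* If $c$ is smaller than a suitable system constant, then
$$E(H_k\mid\mathcal G_k)=w_k\big(G(\theta_k)+b_k\big),\qquad |b_k|\le C\big(c^{s-1}+c|x_k|^2\big), \tag{7}$$
$$|\hat w_k-w_k|\le Cw_kc\,\big(|x_k|+c^{s-1}\big)\le w_k/2. \tag{8}$$

*Proof:* We may assume $\chi_k=1$. Condition on $\mathcal G_k$, so that only $u=u_k$ is random. Write
$$Y_k=\xi_k+d(u),\qquad d(u)=c\,u^TG(\theta_k)+F(u).$$
Let $Q(y)$ be the remainder of the Taylor expansion of order $\ell$ of $L(\theta_k+y)$. By (2),
$$F(u)=\sum_i\mu_i\big(Q(ciu/m)-Q(-ciu/m)\big).$$
We have $\|Q^{(i)}(y)\|\le K|y|^{s-i}$ for $i=0,1,2$. Hence $F$ and its first two derivatives are bounded by $Cc^s$ on the unit ball.

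Changing the sign of the $i$th coordinate of $u$ changes $F$ by at most $2p^{-1/2}|\partial_iF(u)|+Cc^s/p$. Since $F$ is odd, its mean is zero, and Lemma 6.1 of the Appendix gives $\|F\|_2\le Cc^s/\sqrt p$. Together with (6), this yields
$$|d|\le Cc\,(|x_k|+c^{s-1}),\qquad \|d\|_2\le Cc\,(|x_k|+c^{s-1})/\sqrt p .$$

For small $c$ we have $|d|\le1/4$. Since $|(\log\psi')'|\le2$,
$$|\psi'(\xi_k+y)-w_k|\le3w_k|y|\qquad\text{for } |y|\le1/4 .$$
This proves (8). Integration gives $\psi(Y_k)=\psi(\xi_k)+w_k(d+Z)$ with $|Z|\le3d^2/2$. As $Eu=0$ and $Euu^T=p^{-1}I$, the identity in (7) holds with $b_k=(p/c)E[(F+Z)u]$.

For any scalar random variable $X$, the Cauchy–Schwarz inequality gives $|E[Xu]|\le\|X\|_2/\sqrt p$. Therefore
$$|b_k|\le Cc^{s-1}+Cc\,(|x_k|+c^{s-1})^2,$$
which implies (7). ∎

*Step 2—The Fluctuations:* Let $\zeta_k=H_k-E(H_k\mid\mathcal G_k)$ and $T=a\sum w_k$. The quantity $T$ is the time for which the level follows the differential equation.

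*Lemma 3.2:* Let $0<\delta<1$, and let $\lambda$ exceed a number depending only on $\delta$ and on system constants. Then the following hold on $\Omega_N$, outside an event of probability at most $e^{-\bar q}$:
$$\max_k\Big|a\sum_{i=N}^k\zeta_i\Big|\le\delta,\qquad \max_k\Big|a\sum_{i=N}^kx_i^T\zeta_i\Big|\le\delta,\qquad a^2\sum|H_k|^2\le\delta^2, \tag{9}$$
$$T\ge\frac{\lambda}{4r\Lambda\cosh^2\Lambda}. \tag{10}$$

*Proof:* By Chernoff's bound, $\sum\chi_k\le2Nv$ except with probability $e^{-Nv/3}$. In that case (5) gives
$$a^2\sum|H_k|^2\le\frac{2p}{\lambda\bar q}\le\frac2\lambda .$$
For the first two bounds in (9) we may therefore multiply $\zeta_k$ by the $\mathcal G_k$-measurable indicator of $\{\chi_N+\dots+\chi_k\le2Nv\}$.

Let $y_k$ be $\mathcal G_k$-measurable with $|y_k|\le1$. Then $|y_k^TH_k|\le\chi_k\sigma\sqrt p\,|y_k^T\Delta_k|/c$. The even conditional moments of $y_k^T\Delta_k$ are at most those of a standard normal variable. Symmetrizing and expanding the exponential, we get for real $t$
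$$E\big(\exp(t\,y_k^T\zeta_k)\mid\mathcal G_k\big)\le\exp\big(2t^2\chi_k\sigma^2p/c^2\big).$$
The maximal inequality for the associated exponential supermartingale, together with (5), gives for the truncated sums
$$P\Big(\max_k\,a\sum_{i=N}^ky_i^T\zeta_i>x\Big)\le\exp(-x^2\lambda\bar q/16).$$
Apply this to constant vectors from a $1/2$-net of the unit sphere with at most $5^p$ points, and to $y_i=\pm x_i/d_0$. The first two bounds in (9) then fail with probability at most
$$5^p\exp(-\delta^2\lambda\bar q/64)+2\exp\big(-\delta^2\lambda\bar q/(16d_0^2)\big).$$

Next let $g_k=1_{\{|\xi_k|\le\Lambda\sigma\}}$. Condition 2.3 gives $E(e^{-g_k\chi_k}\mid\mathcal F_k)\le e^{-g_kv/2}$, so $E\exp\sum g_k(v/2-\chi_k)\le1$. It follows that
$$P\Big(\Omega_N\cap\Big\{\sum g_k\chi_k<\frac{\eta Nv}{4\Lambda}\Big\}\Big)\le\exp\Big(-\frac{\eta Nv}{4\Lambda}\Big).$$
Since $w_k\ge g_k\chi_k/\cosh^2\Lambda$, (10) holds on the rest of $\Omega_N$.

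Finally, $\bar q\ge p$ and $\eta Nv\ge\lambda^5\bar q$. So the exceptional probabilities add up to at most $e^{-\bar q}$ when $\lambda$ is large. ∎

*Step 3—Absence of Resetting:* This step and the next are deterministic.

*Lemma 3.3:* There is a system constant $\delta$ with the following property. If (9) holds, $a\le\delta$, $c\le\delta$ and $T\ge T_0$, then no resetting occurs and
$$a\sum w_k|x_k|^2\le C(1+Tc^{s-1}). \tag{11}$$

*Proof:* By (7), $|b_k|\le C\delta$. Put $t_k=a\sum_{i=N}^{k-1}w_i$ and $\theta_N^+=\theta_N$. Let $k_1\le2N$ be the first index with $t_k\ge T_0$, so that $t_{k_1}\le T_0+1$.

Let $k\le k_1$, and suppose that none of the iterates before $\theta_k$ was reset. We compare the recursion with the integral equation for $z$. The error of the Euler step on $[t_i,t_{i+1}]$ is at most $K^2(aw_i)^2/2$. Using (9), we get
$$|\theta_k^+-z_{t_k}|\le C\delta+K\sum_{i=N}^{k-1}aw_i\,|\theta_i^+-z_{t_i}|.$$
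The discrete Bellman–Gronwall lemma bounds the left-hand side by $C\delta e^{K(T_0+1)}$, which is at most $\rho/4$ for small $\delta$. Thus $\theta_k^+\in D_0$. By induction there is no resetting up to $k_1$, and $|x_{k_1}|\le\rho/2$.

For later steps put $x_k^+=\theta_k^+-\theta^*$ and use the identity
$$|x_{k+1}^+|^2=|x_k|^2-2aw_kx_k^T\big(G(\theta_k)+b_k\big)-2ax_k^T\zeta_k+a^2|H_k|^2. \tag{12}$$
If $|x_k|\le\rho$, then (6) gives $x_k^TG(\theta_k)\ge\alpha|x_k|^2/2$. For small $\delta$ we also have $|b_k|\le\alpha\rho/4$. Hence $x_k^T(G(\theta_k)+b_k)\ge0$ whenever $\rho/2\le|x_k|\le\rho$.

Suppose that $l>k_1$ is the first index with $|x_l^+|>\rho$. No resetting occurs before $l$. Let $k$ be the last index in $[k_1,l)$ with $|x_k|\le\rho/2$. By (9), $|x_{k+1}^+|\le\rho/2+\delta$. Summing (12) from $k+1$ to $l-1$ gives
$$|x_l^+|^2\le(\rho/2+\delta)^2+4\delta+\delta^2<\rho^2$$
for small $\delta$, a contradiction. So $|x_k|\le\rho$ for all $k\ge k_1$, and there is no resetting.

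Now sum (12) over $k\ge k_1$ and use (7):
$$\alpha a\sum_{k\ge k_1}w_k|x_k|^2\le C+Ca\sum_{k\ge k_1}w_k\big(c^{s-1}+c|x_k|^2\big).$$
For small $\delta$ the last term is absorbed by the left-hand side. The indices $k<k_1$ contribute at most $(T_0+1)d_0^2$ to (11). ∎

*Step 4—Averaging:*

*Lemma 3.4:* There is a system constant $\lambda_*\ge1/\bar c$ such that every level with $h_j\le1$ and $\lambda_j\ge\lambda_*$ satisfies
$$P\big(\Omega_N\cap\{|\bar\theta^{(j)}-\theta^*|>r_j\}\big)\le\exp(-2^jp).$$

*Proof:* Take $\delta$ from Lemma 3.3, and work on the event where (9) and (10) hold. For large $\lambda$, the other hypotheses of Lemma 3.3 follow from (5), (10) and $r\le1$. As there is no resetting,
$$\theta_N-\theta_{2N}=a\sum w_k\big(G(\theta_k)+b_k\big)+a\sum\zeta_k .$$
By (6), (7), (9) and (11),
$$\Big|A\,a\sum w_kx_k\Big|\le d_0+\delta+Ca\sum w_k\big(|x_k|^2+c^{s-1}\big)\le C(1+Tc^{s-1}).$$
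By (8) and (11), a bound of the same form holds for $a\sum|\hat w_k-w_k||x_k|$. Also $a\sum\hat w_k\ge T/2$ and $\|A^{-1}\|\le1/\alpha$. Therefore, by (5) and (10),
$$|\bar\theta^{(j)}-\theta^*|\le C(T^{-1}+c^{s-1})\le Cr/\lambda .$$
This is at most $r$ for large $\lambda$. ∎

*Step 5—Merging the Levels:* Let $j_0$ be the first index with $\lambda_{j_0}\ge\lambda_*$. If $I(\phi)\le I_*:=1/(8\lambda_*^5)$, then $j_0=0$. Put $X=|\hat\theta_n-\theta^*|1_{\Omega_N}$.

Let $j\ge j_0$ and $r_j\le1$. Suppose that $\theta^*$ lies in the balls of all active levels $i\ge j$. After the projection at level $j$, the current point is within $2r_j$ of $\theta^*$. Later projections cannot increase this distance. Hence Lemma 3.4 gives
$$P(X>d_0r_j)\le\sum_{i\ge j}\exp(-2^ip)\le2\exp(-2^jp). \tag{13}$$
For $r_j>1$ the left-hand side is zero, so (13) holds for all $j\ge j_0$.

Given $q\ge1$, let $l$ be the largest integer with $2^l\le\max(1,q/p)$, and let $j=\max(l,j_0)$. Then $q\le2^{j+1}p$. Since $r_{i+1}\le2r_i$, Minkowski's inequality and (13) give
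$$\|X\|_q\le d_0r_j+\sum_{i\ge0}d_0r_{j+i+1}P(X>d_0r_{j+i})^{1/q}
\le d_0r_j\Big(1+\sum_{i\ge0}2^{i+2}e^{-2^{i-1}}\Big).$$
Finally, $r_j\le2^{j_0}r_l$, $\phi_l\le\phi(q/p)$ and $N>n/4$. On $\Omega_N^c$ the error is at most $d_0$. This proves Theorem 2.1, with $C$ equal to $2^{j_0}$ times a system constant. ∎

*Proof of Theorem 2.2:* In the bounded case $\Omega_N$ is certain. In the independent case Chernoff's bound gives $P(\Omega_N^c)\le\exp(-\eta N/(4\Lambda))$. Using $e^{-y}\le y^{-\gamma}$ and $x\le I(\phi)\phi(x)$, we obtain
$$P(\Omega_N^c)^{1/q}\le\Big(\frac{4\Lambda q}{\eta N}\Big)^\gamma\le\Big(\frac{16\Lambda I(\phi)\,\nu^2p\,\phi(q/p)}{n}\Big)^\gamma .$$
This proves a).

For b), note that on $\Omega_N^c$ more than $N/2$ of the $|\xi_k|$ exceed $\Lambda$. The sum of the $2mN$ values $\epsilon_i^2$ of the stage is then at least $\Lambda^2N/(4\sum_i\mu_i^2)$. Choose $\Lambda$, in terms of $s$ and $\sup_iE\epsilon_i^2$, so that this exceeds the mean of the sum by at least $N$. By Lemma 6.2 and Markov's inequality, $P(\Omega_N^c)$ decays faster than any power of $N$. Now b) follows from (4). ∎

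## IV. Lower Bounds

From now on the $\epsilon_i$ are i.i.d. $N(0,\nu^2)$ with $\nu\ge1$. A *procedure* chooses $n$ measurement points $X_1,\dots,X_n$ and a final estimate. Each choice may depend measurably on the earlier data and on independent randomization.

Consider the norm on functions $f:\mathbb R^p\to\mathbb R$ given by the largest of the quantities $\sup\|f^{(i)}\|$, $0\le i\le\ell$, and the $(s-\ell)$-Hölder constant of $f^{(\ell)}$. Let $U$ be the open ball of radius $1/4$ about zero in the completion of $C_c^\infty(\mathbb R^p)$ under this norm. For integer $s$, its elements are $s$ times continuously differentiable.

For $f\in U$ let $L_f(\theta)=|\theta|^2/2+f(\theta)$, with minimizer $\theta_f^*$. Its Hessian has eigenvalues in $[3/4,5/4]$, and its gradient flow from zero stays in the ball of radius $1/4$. So Conditions 2.1 and 2.2 hold with $D_0$ the unit ball and
$$\theta^\circ=0,\quad \bar c=1,\quad K=3,\quad \alpha=3/4,\quad \rho=1/4,\quad T_0=2 .$$
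Theorem 2.2a) applies with $\sigma=\nu$, $\eta=1$ and $\Lambda$ depending only on $s$. Thus all system constants depend only on $s$. For a procedure with estimate $\hat\theta$, write
$$R(q)=\sup_{f\in U}\|\hat\theta-\theta_f^*\|_q .$$

*Theorem 4.1:* There are $c_*,C_*>0$, depending only on $s$, such that every procedure with $n$ measurements satisfies
$$R(1)\ge2c_*\min\big(1,(\nu^2p^2/n)^\gamma\big), \tag{14}$$
$$\int_{\{q\ge1:\ R(q)\le c_*\}}R(q)^{-1/\gamma}\,dq\le\frac{C_*\,n}{\nu^2p}. \tag{15}$$
Inequality (15) also holds when $U$ is replaced by any ball contained in $U$. The constants then depend on its radius as well.

Inequality (14) is the first-moment form of the bound in [16], [23], and we follow the proof in [23]. The new constraint is (15).

*Proof:* Let $f_0$ be the center of the ball and $\theta_0=\theta^*_{f_0}$. Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For $0<h\le1$ and a unit vector $u$, put
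$$g_{h,u}(\theta)=\kappa h^{s-1}\,u^T(\theta-\theta_0)\;\omega\big(|\theta-\theta_0|^2/h^2\big).$$
The chain rule bounds the $i$th derivative of $g_{h,u}$ by $C(s)\kappa h^{s-i}$ for $i\le\ell+1$, independently of $p$. Use the bound for $i=\ell+1$ at distances below $h$, and the bound for $i=\ell$ at larger distances. This shows that the norm of $g_{h,u}$ is at most $2C(s)\kappa$. Fix $\kappa\le1/4$ so small that all $f_0+g_{h,u}$ lie in the ball. Denote the laws of the data by $P_0$ and $P_{h,u}$.

For (14), take $f_0=0$, $u\in\{\pm p^{-1/2}\}^p$ and $h^{2s}=\min(1,\nu^2p^2/n)$. The minimizer is then $-\kappa h^{s-1}u$. By Lemma 6.3, the divergences from $P_{h,u}$ to its $p$ neighbors add up to at most $2\kappa^2nh^{2s}/(\nu^2p)\le p/8$. Hence the expected fraction of wrongly estimated signs, averaged over $u$, is at least $3/8$. A fraction $y$ of wrong signs forces an error of at least $\kappa h^{s-1}\sqrt y\ge\kappa h^{s-1}y$. This proves (14).

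For (15), average the divergence $\mathrm{KL}(P_0\|P_{h,u})$ over the $p$ coordinate vectors $u$. By Lemma 6.3 the average is at most
$$V(h)=\frac{\kappa^2h^{2s-2}}{2\nu^2p}\,E_0\sum_{k=1}^n|X_k-\theta_0|^2\,1_{\{|X_k-\theta_0|<h\}} .$$
Since $x^2\int_x^\infty h^{-3}dh=1/2$ for every $x>0$,
$$\int_0^1V(h)h^{-2s-1}\,dh\le\frac{\kappa^2n}{4\nu^2p}. \tag{16}$$
So the different scales $h$ share one budget, wherever the measurements are taken.

The perturbed cost has a gradient of length $\kappa h^{s-1}$ at $\theta_0$. Its minimizer is therefore more than $2t$ away from $\theta_0$, where $t=\kappa h^{s-1}/4$. Define $h(q)$ by $h(q)^{s-1}=4eR(q)/\kappa$.

If $h(q)\le h\le1$, then $t\ge eR(q)$. By Markov's inequality, the event $\{|\hat\theta-\theta_0|<t\}$ has probability at least $1-e^{-q}$ under $P_0$, and at most $e^{-q}$ under each $P_{h,u}$. Lemma 6.3 gives
$$V(h)\ge(1-2e^{-q})\log(e^q-1)\ge q/8 .$$
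The last inequality holds at $q=1$, and both $1-2e^{-q}$ and $q^{-1}\log(e^q-1)$ increase with $q$.

Thus $8V(h)$ is at least the Lebesgue measure of $\{q\ge1:h(q)\le h\}$. Substituting into (16) and changing the order of integration gives
$$\int_1^\infty\big(h(q)^{-2s}-1\big)_+\,dq\le\frac{4s\kappa^2n}{\nu^2p}.$$
Here $h(q)^{-2s}=(\kappa/(4eR(q)))^{1/\gamma}$, which is at least $2$ when $R(q)\le\kappa/(8e)$. This proves (15). ∎

Up to constants, (14) and (15) are the only constraints on $R$.

*Theorem 4.2:*

a) For every procedure with $n$ measurements there is an admissible $\phi$ with the following property. The method of Section II, using at most $n$ measurements, has $L_q$-error at most $C(s)R(q)$ for all $f\in U$ and all $q\ge1$.

b) Fix $p$ and $\nu$. Let $\phi:[1,\infty)\to(0,\infty)$ be nondecreasing with $\int_1^\infty dq/\phi(q)=\infty$. For each $n$, let $\hat\theta_n$ be the estimate of an arbitrary procedure with $n$ measurements. Then
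$$\sup_{n\ge1,\ q\ge1}\big(n/\phi(q)\big)^\gamma\,\|\hat\theta_n-\theta^*_f\|_q=\infty \tag{17}$$
for all $f\in U$ outside a set of first category, and hence for a dense set of $f$.

*Proof:* For a), if $n<2m$ the method returns $\theta^\circ$, and the claim follows from (14). Otherwise let $\phi=1$ on $[0,1]$. For $x>1$ put
$$\phi(x)=\max\big(1,\ nR(px)^{1/\gamma}/(\nu^2p^2)\big)\quad\text{if }R(px)\le c_*,$$
and $\phi(x)=\infty$ otherwise. By (15), $I(\phi)\le1+C_*$.

If $R(q)\le c_*$, then (14) and the definition of $\phi$ give $(\nu^2p^2\phi(q/p)/n)^\gamma\le C(s)R(q)$. Apply Theorem 2.2a) with $\lfloor n/(2m)\rfloor$ steps and the function $(1+C_*)\phi/I_*$. If $R(q)>c_*$, it is enough that the error is at most $2$.

For b), let $U_M$ be the set of $f$ for which the supremum in (17) is at most $M$. By Lemma 6.3 and Pinsker's inequality, the law of $\hat\theta_n$ is continuous in $f$ in total variation. The minimizer $\theta_f^*$ is also continuous in $f$. Truncated moments of the error are therefore continuous, and the moments are lower semicontinuous. So $U_M$ is closed in $U$.

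Suppose that $U_M$ contains a ball. Apply (15) to that ball, divide by $n$, and let $n\to\infty$. Monotone convergence gives $\int_1^\infty dq/\phi(q)<\infty$, a contradiction. Thus each $U_M$ is nowhere dense, and Baire's theorem completes the proof. ∎

## V. An Exact Constant

By Theorem 4.2, growth of order $q^{1/3}$ is incompatible with the rate $n^{-1/3}$ when $s=3$. We now find exactly how much must be given up to obtain that growth, for one coordinate of the minimizer. For $p=1$ this is the whole error.

Fix $s=3$, $p$, $\nu$, $\alpha$ and $B>0$. Let $\mathcal L$ be the class of functions that satisfy Conditions 2.1 and 2.2 with given data $D_0,\theta^\circ,\bar c,K,\rho,T_0$, and for which
$$\big|L(\theta)-L(\theta^*)-\tfrac12(\theta-\theta^*)^TA(\theta-\theta^*)\big|\le B|\theta-\theta^*|^3,\qquad\theta\in D_1. \tag{18}$$
Condition 2.1 implies (18) with $B=K/6$, but $B$ may be smaller. Define
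$$\mathcal R_n=\inf_{\hat\vartheta}\ \sup_{L\in\mathcal L}\ \sup_{q\ge1}\ q^{-1/3}\|\hat\vartheta-\theta_1^*\|_q .$$
The infimum is over procedures with $n$ measurements, which may use the parameters of the class.

*Theorem 5.1:* Let
$$C^\sharp=\frac1\alpha\Big(\frac{4B\nu^2}{3e}\Big)^{1/3}.$$
For every choice of $D_0,\theta^\circ,\bar c,K,\rho,T_0$,
$$\limsup_{n\to\infty}\,(n/\log n)^{1/3}\,\mathcal R_n\le C^\sharp .$$
For every $C<C^\sharp$ there is a choice of these data for which the lower limit is at least $C$.

*Proof of the lower bound:* Take $\alpha'>\alpha$, $0<B'<B$ and a small $\delta>0$. Let $\omega$ be a smooth function on $[0,\infty)$ with bounded support such that
$$\omega(0)=1,\qquad -1\le\omega'\le0,\qquad \int_0^\infty\omega^2\le\tfrac13+\delta .$$
It is obtained by smoothing $(1-y)_+$. For $t>0$ put
$$L_0(\theta)=\tfrac12\alpha'|\theta|^2-B'\theta_1|\theta|^2,\qquad L_t(\theta)=L_0(\theta)-t\theta_1\,\omega(2B'|\theta|^2/t).$$
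The $i$th derivative of $L_t-L_0$ is $O(t^{(3-i)/2})$.

Let $\theta^\circ=0$, and let $D_0$ be the ball of radius $\bar c$ about zero. Choose $\bar c$ so small that the eigenvalues of $L_0''$ exceed $(\alpha+\alpha')/2$ on $D_1$. For small $t$, the functions $L_t$ are $\alpha$-strongly convex on $D_1$ and satisfy Conditions 2.1 and 2.2 with common constants. Their minimizers are $t\mathbf e_1/\alpha'+O(t^2)$, where $\mathbf e_1$ is the first coordinate vector.

The second-order Taylor remainder of $L_t$ at zero is
$$\theta_1\big[t\big(1-\omega(2B'|\theta|^2/t)\big)-B'|\theta|^2\big],$$
which is at most $B'|\theta|^3$ in absolute value. The fourth derivative is $O(t^{-1/2})$. By the integral form of the remainder, moving the base point by $O(t)$ changes the constant $B'$ by $O(t^{1/2})$. Thus $L_0$ and, for small $t$, all $L_t$ belong to $\mathcal L$.

Lemma 6.3 and the substitution $y=2B'|X_k|^2/t$ give
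$$\int_0^\infty \mathrm{KL}(P_0\|P_t)\,t^{-4}\,dt\le\frac{n\,(1/3+\delta)}{4B'\nu^2}. \tag{19}$$

Suppose that for infinitely many $n$ some procedure has risk at most $M=C(\log n/n)^{1/3}$. Markov's inequality with $q=y^3/(eM^3)\ge1$ gives
$$P(|\hat\vartheta-\theta_1^*|\ge y)\le\exp\big(-y^3/(3eM^3)\big).$$
Let $n^{-1/3+\delta}\le t\le n^{-\delta}$. The event $\{|\hat\vartheta|\le\delta t/\alpha'\}$ has $P_0$-probability $1-o(1)$, uniformly in $t$. Under $P_t$ it forces an error of at least $(1-2\delta)t/\alpha'$. By Lemma 6.3,
$$\mathrm{KL}(P_0\|P_t)\ge(1-o(1))\,\frac{(1-2\delta)^3t^3}{3e\,\alpha'^3M^3}.$$
Integrating over this range of $t$ and comparing with (19), we get
$$C^3\ge\frac{4B'\nu^2}{3e\,\alpha'^3}\cdot\frac{(1-2\delta)^3(1-6\delta)}{1+3\delta}.$$
If $C<C^\sharp$, this fails when $\alpha'$, $B'$ and $\delta$ are close enough to $\alpha$, $B$ and $0$. ∎

*Proof of the upper bound:* Fix $0<\delta<1$. We estimate $\tau=\alpha\theta_1^*$ from at most $(1+2\delta)n$ measurements. A small $\beta>0$ will be chosen in terms of $\delta$. Put
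$$b=\frac n{4B\nu^2\log n},\qquad t_0=\delta b^{-1/3},\qquad t_-=n^{-1/3+\beta},\qquad t_+=n^{-\beta}.$$
Constants may now depend on $\delta$, $\nu$ and the class. All estimates are for large $n$ and are uniform in $L\in\mathcal L$.

*Step 1—A Preliminary Estimate:* For $1\le y\le z$, let $\phi_{y,z}(x)=\max(x,y)$ for $x\le z$, and $\phi_{y,z}(x)=\infty$ for $x>z$. Then $I(\phi_{y,z})=1+\log(z/y)$. The function
$$\phi=(\log n)\min\big(\beta^{-1/2}\phi_{1,n},\ \beta^{1/2}\phi_{1,n^{4\beta}},\ \beta^{1/2}\phi_{n^{1-4\beta},n}\big)$$
has $I(\phi)\le9\beta^{1/2}+o(1)$, which is at most $I_*$ for small $\beta$. Let $\tilde\theta$ be the output of the method of Section II with this $\phi$ and $\lfloor\delta n/2\rfloor$ steps.

For $t_0\le t\le2\alpha d_0$, take $q=bt^3+\log(4/\delta)$. Then $q\le n$ and $q\log n/n\le Ct^3$. Moreover, $q\le n^{4\beta}$ if $t\le t_-$, and $q\ge n^{1-4\beta}$ if $t\ge t_+$.

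In these two outer ranges Theorem 2.2a) gives $\|\tilde\theta-\theta^*\|_q\le C\beta^{1/6}t$, with $C$ independent of $\beta$. In between it gives the bound $C\beta^{-1/6}t$. Fix $\beta$ small. By Markov's inequality, for $t\ge t_0$,
$$P(\alpha|\tilde\theta-\theta^*|>t/2)\le\tfrac\delta4e^{-bt^3}\qquad\text{if }t\notin(t_-,t_+), \tag{20}$$
$$P(|\tilde\theta-\theta^*|>C't)\le\tfrac\delta4e^{-bt^3}, \tag{21}$$
with a constant $C'\ge1/\alpha$. For $t>2\alpha d_0$ both events are empty.

Next estimate $A$ by central second differences at $\tilde\theta$ with step $n^{-\beta/2}$, averaged over at most $\delta n$ measurements. The bias is $O(n^{-\beta/2}+|\tilde\theta-\theta^*|)$, and the Gaussian errors of the entries have variance $O(n^{2\beta-1})$. Project the result, in the Frobenius norm, onto the symmetric matrices with eigenvalues at least $\alpha$. The matrix $\hat A$ so obtained satisfies
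$$\|\hat A-A\|\le C\big(n^{-\beta/4}+|\tilde\theta-\theta^*|\big) \tag{22}$$
except with probability $C\exp(-n^{1-5\beta/2}/C)=o(\exp(-bt_+^3))$.

*Step 2—Linear Estimates:* Write $\alpha\hat A^{-1}\mathbf e_1=\kappa u$ with $|u|=1$, so that $0<\kappa\le1$. For $1\le k\le n/2$, let $c_k=\bar c\,n^{-k/(3n)}$ and measure
$$Z_k=\tfrac12\big(M(\tilde\theta+c_ku)-M(\tilde\theta-c_ku)\big).$$
By (18), $Z_k$ is the sum of three terms: the linear term $c_ku^TA(\tilde\theta-\theta^*)$, a remainder bounded by $B(c_k+|\tilde\theta-\theta^*|)^3$, and an $N(0,\nu^2/2)$ error.

Let $\mathcal T$ be the set of points $(1+\delta)^it_-$, $i\ge0$, that do not exceed $4t_+$. For $r\in\mathcal T$ put
$$\pi_k=c_k(r-2Bc_k^2)_+,\qquad T_r=\alpha\tilde\theta_1-\kappa\,\frac{\sum\pi_kZ_k}{\sum\pi_kc_k}.$$
Truncated weights of this kind come from minimax linear estimation [8], [20].

The numbers $\log c_k$ are equally spaced, with density $\mu=3n/\log n$. Comparison with integrals gives, uniformly in $r\in\mathcal T$,
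$$\sum\pi_kc_k\sim\frac{\mu r^2}{8B},\qquad B\sum\pi_kc_k^3\sim\frac{\mu r^3}{48B},\qquad \sum\pi_k^2\sim\frac{\mu r^3}{12B},\qquad\sum\pi_k=O(\mu r^{3/2}).$$
Suppose that $|\tilde\theta-\theta^*|\le C'r$ and that (22) holds. The linear terms contribute $\alpha\mathbf e_1^T(I-\hat A^{-1}A)(\tilde\theta-\theta^*)=o(r)$ to $T_r-\tau$. Where $\pi_k>0$, the remainder is bounded by $Bc_k^3+O(r^2)$. Therefore
$$|T_r-\tau|\le\big(\tfrac16+o(1)\big)r+|W_r|, \tag{23}$$
where $W_r$ is the weighted sum of the errors, a centered Gaussian variable with variance $(2+o(1))/(9br)$.

*Step 3—Confidence Intervals:* Let $\bar t=t_+$ for $t\in(t_-,t_+)$, and $\bar t=t$ otherwise. For $t\ge t_0$, let $\mathcal I_t$ be the set of $y$ with $|y-\alpha\tilde\theta_1|\le\bar t/2$. If $t\le t_+$, require in addition that
$$|y-T_r|\le\big(\tfrac16+\delta\big)r+\tfrac23t^{3/2}r^{-1/2}\qquad\text{for all }r\in\mathcal T,\ r\ge t. \tag{24}$$
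For $r\ge t$, the Gaussian tail bound gives
$$P\big(|W_r|>\tfrac23t^{3/2}r^{-1/2}+\tfrac\delta2r\big)\le2\exp\big(-bt^3-br^3/C\big).$$
Here half of the margin $\delta r/2$ absorbs the $o(1)$ in the variance.

The set $\mathcal T$ has $O(\log n)$ points, and $bt_-^3$ is of order $n^{3\beta}/\log n$. So these probabilities add up to $o(1)e^{-bt^3}$. Combining this with (20) at $\bar t$ and with (21)–(23), we obtain
$$P(\tau\notin\mathcal I_t)\le\delta e^{-bt^3},\qquad t\ge t_0. \tag{25}$$

We claim that for all $y\in\mathcal I_t$ and $y'\in\mathcal I_{t'}$
$$|y-y'|\le(1+5\delta)(t+t'). \tag{26}$$
Let $t'\le t$. If $t\notin(t_-,t_+)$, both points are within $t/2$ of $\alpha\tilde\theta_1$. Otherwise choose $r\in\mathcal T$ with $t+t'\le r\le(1+\delta)(t+t')$. Since $t^{3/2}+t'^{3/2}\le r^{3/2}$, (24) gives $|y-y'|\le(1+2\delta)r$. This proves (26).

*Step 4—The Final Estimate:* Define
$$\hat\tau=\inf\{\,y+(1+5\delta)t:\ t\ge t_0\text{ rational},\ y\in\mathcal I_t\,\}.$$
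By (26), for rational $t$ the relation $\tau\in\mathcal I_t$ implies $|\hat\tau-\tau|\le(1+5\delta)t$. Integrating the resulting tail bound from (25) gives
$$\|\hat\tau-\tau\|_q\le(1+5\delta)\,b^{-1/3}\Big(\delta+\big(\delta\,\Gamma(1+q/3)\big)^{1/q}\Big).$$
By Stirling's formula, $q^{-1/3}\Gamma(1+q/3)^{1/q}\to(3e)^{-1/3}$ as $q\to\infty$. On bounded sets of $q$, the factor $\delta^{1/q}$ tends to zero uniformly as $\delta\to0$. Hence $\sup_qq^{-1/3}\|\hat\tau-\tau\|_q$ is at most $(3eb)^{-1/3}$ times a factor that tends to one as $\delta\to0$.

Since $(3eb)^{-1/3}=\alpha C^\sharp(\log n/n)^{1/3}$, the theorem follows by taking $\hat\vartheta=\hat\tau/\alpha$, letting $n\to\infty$, and then letting $\delta\to0$. ∎

## Appendix

The following known results were used above.

*Lemma 6.1 (Efron–Stein inequality, see [3]):* Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$, and let $u^{(i)}$ be obtained from $u$ by changing the $i$th sign. Then for every real function $F$
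$$\operatorname{Var}F(u)\le\tfrac14\sum_iE\big(F(u)-F(u^{(i)})\big)^2 .$$

Let $(\mathcal A_i)$ be an increasing and $(\mathcal A_i^+)$ a decreasing family of $\sigma$-fields, with $\mathcal A_i$ independent of $\mathcal A_i^+$. An $(\mathcal A_i)$-adapted process $(\epsilon_i)$ is *L-mixing* if for every $q\ge1$
$$\sup_i\|\epsilon_i\|_q<\infty,\qquad\sum_{l\ge0}\ \sup_{i\ge l}\|\epsilon_i-E(\epsilon_i\mid\mathcal A^+_{i-l})\|_q<\infty .$$

*Lemma 6.2:* If $(\epsilon_i)$ is L-mixing, then for every $q>2$ there is a constant $C_q$ such that for all $l\ge0$ and $n\ge1$
$$\Big\|\sum_{i=l+1}^{l+n}(\epsilon_i^2-E\epsilon_i^2)\Big\|_q\le C_q\sqrt n .$$

Products of L-mixing processes are L-mixing. The lemma is therefore the moment inequality of [12], restated as [13, Th. 5.1], applied to the piecewise constant extension of $\epsilon_i^2-E\epsilon_i^2$.

*Lemma 6.3:* Let $P$ and $P'$ be the laws of the data of one procedure under cost functions $L$ and $L'$, with i.i.d. $N(0,\nu^2)$ noise. Then
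$$\mathrm{KL}(P\|P')=\frac1{2\nu^2}E_P\sum_{k=1}^n\big(L(X_k)-L'(X_k)\big)^2 .$$
If an event has probability $x$ under $P$ and $y$ under $P'$, then
$$\mathrm{KL}(P\|P')\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge x\log\frac1y-\log2 .$$
Finally, consider laws indexed by sign vectors, and suppose that the average divergence between laws whose indices differ in one sign is at most $1/8$. Then every estimator has an expected fraction of wrong signs of at least $3/8$, on average over the sign vectors.

These are the chain rule for the divergence, the data processing inequality, and Assouad's lemma combined with Pinsker's inequality; see [22, Ch. 2] and [23].
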